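# Joint visibility and learnability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that sees its examples through faulty sensors would like to find the rule that governs the examples themselves. We determine when this is possible for decision lists, if the set of hidden attributes is independent of the example but has an arbitrary and unknown distribution.

Suppose only that every set of $t$ attributes is visible with probability at least $v(t)$. We characterize the functions $v$ that permit learning, and find a square-root law. If $v(t)\ge 2^{-O(\sqrt t)}$, then $k$-decision lists are properly learnable in polynomial time, to any accuracy on complete examples and under every distribution. If $v(t)=2^{-\omega(\sqrt t)}$, then polynomially many observations do not suffice, even for $k=1$, whatever the hypothesis class.

The algorithm rests on a sharp result about sensors that hide each attribute with probability at most $1/(kR)$. However the failures are correlated, the probability of any $k$-CNF formula can be recovered to within $2^{-R}$, and this is exactly optimal. Decision lists can be learned to error $O(R2^{-R})$, which is optimal up to the factor $R$. The main tool is an inequality that bounds a covering probability at a negative intensity by its value at a positive one.

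*Keywords:* Partial observability; Masking process; Correlated failures; Decision lists; Population recovery; Probably approximately correct

## 1. Introduction

Michael [16] proposed a model of learning in which an agent never meets its examples directly. A masking process first hides some of their attributes, and no teacher restores them. The aim is to find the structure of the reality behind these appearances. When masking is arbitrary, the model settles for rules that do not contradict what is visible. Even this is intractable for proper learners of 1-decision lists, unless $\mathtt{RP}=\mathtt{NP}$ [16, Theorem 5.3]. Michael therefore asked whether reasonable assumptions on masking improve learnability without a teacher, and whether it is useful to learn the masking process itself.

The usual assumption is that attributes are hidden independently of one another. Real sensors share cables, power supplies and operators, and they fail together. We study the case that Michael calls Type 4: the hidden set is independent of the example, and its distribution is otherwise arbitrary. We ask for a hypothesis with small error on *complete* examples, so that no credit is earned by abstaining.

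Decision lists are the natural test case, and Rivest [20] already asked about learning them from partial examples. A conjunction can be learned by looking at two attributes at a time. A rule deep in a list, however, applies only if all earlier conditions fail, and the attributes needed to check this may never be visible together.

Section 2 defines the model, and Section 3 discusses earlier work. Section 4 contains the algorithms. The learner hides more of its data, by overlaying the masks of several observations, and then extrapolates to a negative number of masks. This reduces an error of order $1/R$ to one of order $2^{-R}$, up to a factor $R$, independently of the number of attributes and of their correlations. A filtering step then handles sensors that may fail often.

Section 5 proves matching lower bounds. They complete our main result, Theorem 5.5, which is a necessary and sufficient condition on the joint visibility $v(t)$. Section 6 shows what happens for two harder classes, and when masking depends on the example. The picture is as follows. None of the lower bounds uses a complexity assumption.

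| Concept class | Masking | Critical joint visibility |
|---|---|---|
| $k$-decision lists | independent of the example | $2^{-\Theta(\sqrt t)}$ |
| $k$-decision lists | may depend on the example | $t^{-\Theta(1)}$ |
| parities, linear thresholds | independent of the example | $t^{-\Theta(1)}$ |

In the last two rows, learning is possible only when one can afford to wait for complete observations. Section 7 lists open problems.

## 2. Learning through correlated sensors

### 2.1. Learning the underlying concept

The attributes are $\mathcal A=\{x_0,x_1,\dots,x_n\}$, and $x_0$ is the target. An *example* $X\in\{0,1\}^{\mathcal A}$ is drawn from an arbitrary unknown distribution $\mathcal D$, under which $x_0=c(x_1,\dots,x_n)$ for a target concept $c$. A masking process, or *sensor*, draws a *hidden set* $E\subseteq\mathcal A$. The *observation* is $X$ with the attributes in $E$ replaced by $*$. A sensor is *oblivious* if the distribution $\mu$ of $E$ does not depend on $X$. The learner is not given $\mu$.

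The *error* of a hypothesis $h$ is $\Pr_{\mathcal D}[h(x_1,\dots,x_n)\ne x_0]$.

**Definition 2.1** *(Learnability through a sensor class).* A concept class $\mathcal C$ is ***learnable through*** a class $\mathcal S$ of sensors if some algorithm has the following property. For every $n$, $c\in\mathcal C$, $\mathcal D$, sensor in $\mathcal S$, and $\varepsilon,\delta\in(0,1)$, it draws independent observations, runs in time polynomial in $n$, $1/\varepsilon$, $1/\delta$ and the size of $c$, and with probability at least $1-\delta$ returns a hypothesis of error at most $\varepsilon$. Learning is ***proper*** if the hypothesis is in $\mathcal C$.

If an observation determines the value of $h$, that value is the value of $h$ on the underlying example. A hypothesis of error $\varepsilon$ is therefore $(1-\varepsilon)$-accurate and $(1-\varepsilon)$-consistent in the sense of [16], under every masking process.

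A *$k$-decision list* is a sequence of rules $\langle T,y\rangle$, where $T$ is a term of at most $k$ literals over $x_1,\dots,x_n$, and $y\in\{0,1\}$. Its last term is the empty term $\top$. Its value is the $y$ of the first rule whose term is true. It is *monotone-term* if no literal is negated.

### 2.2. How much does a sensor show?

**Definition 2.2** *(Rate).* An oblivious sensor has ***rate*** at most $\beta$ if it never hides $x_0$, and hides each other attribute with probability at most $\beta$.

The restriction on $x_0$ can be met by discarding unlabelled observations, which conditions $\mu$ on $x_0\notin E$. The next definition treats all attributes alike.

**Definition 2.3** *(Visibility profile).* A ***profile*** is a non-increasing function $v:\{1,2,\dots\}\to[0,1]$. A sensor ***respects*** $v$ if, on every example, $\Pr[A\cap E=\emptyset]\ge v(|A|)$ for every non-empty $A\subseteq\mathcal A$. We write $\mathcal S_v$ for the class of oblivious sensors that respect $v$, over all $n$.

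For example, a sensor may choose a quality level $j\ge1$ with probability $2^{-j}$, and then hide attributes independently with probability $1/(j+1)$. It respects a profile $2^{-O(\sqrt t)}$, although complete observations have probability $2^{-\Theta(\sqrt n)}$.

**Definition 2.4** *(Adequate profiles).* For an integer $R\ge1$, let
$$\eta_v(R)=\max\{v(t)\ :\ v(t)>2^{-t/R}\},$$
with $\eta_v(R)=0$ if no $t$ qualifies. The profile $v$ is ***adequate*** if there is a constant $C$ with $\eta_v(R)\ge2^{-CR}$ for all $R$.

The maximum is attained at the least qualifying $t$. By definition,
$$v(t)\le\max\{\eta_v(R),\,2^{-t/R}\}\qquad\text{for all }t.\tag{1}$$

## 3. Discussion and related work

### 3.1. Independent failures

Decatur and Gennaro [7] study learning when attributes are hidden independently. Later work under this assumption covers Ising models [11] and halfspaces with a margin [14].

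The closest estimation problem is lossy population recovery [8], which asks for the probability of a given string. Moitra and Saks [17] solve it in polynomial time for every constant erasure probability below one. Sharp bounds appear in [6,19]. These results depend on independence. Our Theorem 4.3 dispenses with it, and identifies the exact price. Our Theorem 5.4 shows that making every set of attributes at least as visible as under independent erasures is not a substitute for it.

### 3.2. Distributions with equal marginals

In the restricted focus of attention model [1], the learner chooses which attributes to see. Birkendorf et al. [2] prove lower bounds for decision lists in that model, by constructing problems with equal marginals. Lemma 5.1 follows their approach.

The even and odd strings of length $R$ are the classical pair of distributions that agree on any $R-1$ coordinates. They are extremal in approximate inclusion–exclusion [15] and in visual cryptography [18]. We use them in Theorem 5.2. Our upper bound shows that they remain extremal for every dimension and every family of marginals, provided that a random member of the family omits each coordinate with probability at most $1/R$.

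### 3.3. Adding noise in order to remove it

Adding noise and extrapolating back is the idea of simulation–extrapolation [5]. Genans and Scornet [10] apply it to missing data, to reduce the bias of stochastic gradients. Our alternating series resembles that of Good and Toulmin [12].

The obstacle in our setting is that a list may depend on arbitrarily many attributes, so the chance that masking affects *some* relevant attribute is not small. Lemma 4.1 removes this obstacle. We have not found it, or the resulting characterization, in the literature.

## 4. Learnability results and tools

### 4.1. Covering at negative intensity

Let $F$ be a finite set with weights $w_f\ge0$, and let $\mathcal K$ be a family of subsets of $F$. For real $z$ and $S\subseteq F$, put
$$\pi_z(S)=\prod_{f\in S}(1-e^{-zw_f})\prod_{f\in F\setminus S}e^{-zw_f}.$$
The *covering function* $P(z)$ is the sum of $\pi_z(S)$ over all $S$ that meet every member of $\mathcal K$. For $z\ge0$ it is a probability. For $z<0$ it is a signed sum whose terms can be very large.

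**Lemma 4.1** *(Reflection inequality).* *Suppose that every member of $\mathcal K$ has total weight at most $b>0$, and let $\rho,\sigma\ge0$.*

(i) *If $e^{\rho b}+e^{-\sigma b}\le2$, then $|P(-\rho)|\le P(\sigma)$.*

(ii) *If $e^{\rho b}\le2$, then $|P(-\rho)|\le1$.*

**Proof.** We prove (i) by induction on $|F|$. If $\mathcal K$ is empty, then $P\equiv1$. If $\emptyset\in\mathcal K$, then $P\equiv0$. These cases include $F=\emptyset$.

Otherwise fix $K\in\mathcal K$, and order its elements $f_1,\dots,f_p$ greedily. Draw $S$ from $\pi_\sigma$. Given $f_1,\dots,f_{i-1}$, choose $f_i$ to maximize the probability that $S$ meets every member of $\mathcal K$, when $f_1,\dots,f_{i-1}$ are forced out of $S$ and $f_i$ is forced in. This maximum is $P_i(\sigma)$, where $P_i$ is the covering function with ground set $F\setminus\{f_1,\dots,f_i\}$ and family
$$\{K'\setminus\{f_1,\dots,f_{i-1}\}\ :\ K'\in\mathcal K,\ f_i\notin K'\}.$$
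The induction hypothesis applies to each $P_i$.

Forcing an element out of $S$ cannot raise the probability of covering. Hence $P_{i+1}(\sigma)$ is at most the value that $f_{i+1}$ had as a candidate at step $i$. With $P_{p+1}=0$, we get
$$P_1(\sigma)\ge\dots\ge P_p(\sigma)\ge P_{p+1}(\sigma).$$

Let $u_i=w_{f_1}+\dots+w_{f_i}$, so that $0=u_0\le u_i\le b$. Grouping the sets $S$ by the first $f_i$ that they contain gives, for all real $z$,
$$P(z)=\sum_{i=1}^p\bigl(e^{-zu_{i-1}}-e^{-zu_i}\bigr)P_i(z).$$
The function $u\mapsto e^{\rho u}+e^{-\sigma u}$ is convex, and is at most 2 at both $0$ and $b$. Thus $e^{\rho u_i}-1\le1-e^{-\sigma u_i}$. By induction and summation by parts,
$$\begin{aligned}|P(-\rho)|&\le\sum_i\bigl(e^{\rho u_i}-e^{\rho u_{i-1}}\bigr)P_i(\sigma)\\&=\sum_i\bigl(e^{\rho u_i}-1\bigr)\bigl(P_i(\sigma)-P_{i+1}(\sigma)\bigr)\\&\le\sum_i\bigl(1-e^{-\sigma u_i}\bigr)\bigl(P_i(\sigma)-P_{i+1}(\sigma)\bigr)=P(\sigma).\end{aligned}$$

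For (ii), if $e^{\rho b}<2$, apply (i) with a large $\sigma$. The case of equality follows by continuity. □

### 4.2. Learning through overlaid masks

Fix an oblivious sensor. Let $E^{(j)}$ be the union of $j$ independent hidden sets, with $E^{(0)}=\emptyset$. A *$j$-fold observation* is an example masked by an independent copy of $E^{(j)}$. For $j\ge1$ the learner can produce one: it draws $j$ observations, and hides in the first everything that is hidden in the others. The case $j=0$ is the unavailable complete example.

From now on, $F$ is the support of $\mu$, with weights $w_f=\mu(f)$. For a term or clause $T$, let $F_T$ be the set of $f\in F$ that contain an attribute of $T$. If $T$ has at most $k$ literals and the rate is at most $1/(kR)$, then $F_T$ has weight at most $1/R$.

**Lemma 4.2** *(A Poisson number of masks).* *For every function $g$ on subsets of $\mathcal A$, and every real $z$,*
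$$e^{-z}\sum_{j\ge0}\frac{z^j}{j!}\,\mathbb E\,g(E^{(j)})=\sum_{S\subseteq F}\pi_z(S)\,g\Bigl(\bigcup_{f\in S}f\Bigr).$$

**Proof.** For $z>0$, draw a Poisson number of hidden sets with mean $z$. Each $f$ appears among them independently with probability $1-e^{-zw_f}$, so the two sides are the same expectation. Both sides are entire functions of $z$, so they agree everywhere. □

We will estimate series $\sum_{j\ge1}\alpha_ja_j$, where $a_j$ is the probability of an efficiently testable event on a $j$-fold observation, and $|\alpha_j|\le3x^j/j!$. For $j\ge6x$ we have $x^j/j!\le2^{-j}$. Truncating after $O(x+\log(2/\tau))$ terms therefore costs at most $\tau/2$. By Hoeffding's inequality, the series can be estimated to within $\tau$, with confidence $1-\delta$, in time polynomial in $n$, $x$, $\sum_j|\alpha_j|$, $1/\tau$ and $\log(1/\delta)$.

An observation *refutes* a clause if all its literals are visible and false.

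**Theorem 4.3** *(Recovering the probability of a formula).* *Let $k,R\ge1$ be integers, let the sensor have rate at most $1/(kR)$, and let $\varphi$ be a $k$-CNF formula. Let $p_j$ be the probability that a $j$-fold observation refutes no clause of $\varphi$. Then*
$$\Bigl|\Pr_{\mathcal D}[\varphi]+\sum_{j\ge1}\frac{(-R\ln2)^j}{j!}\,p_j\Bigr|\le2^{-R}.$$
*Hence $\Pr_{\mathcal D}[\varphi]$ can be estimated to within $2^{-R}+\varepsilon$ in time polynomial in $n$, $|\varphi|$, $2^R$, $1/\varepsilon$ and $\log(1/\delta)$.*

**Proof.** Note that $p_0=\Pr_{\mathcal D}[\varphi]$. For an example $X$, let $P_X$ be the covering function of the family $\{F_T: T\text{ is a clause false on }X\}$. No clause is refuted exactly when the hidden set meets every false clause. Lemma 4.2, with $z=-\rho$ and $\rho=R\ln2$, gives
$$\sum_{j\ge0}\frac{(-\rho)^j}{j!}\,p_j=e^{-\rho}\,\mathbb E_XP_X(-\rho).$$
By Lemma 4.1(ii) with $b=1/R$, the right side has absolute value at most $2^{-R}$. The absolute values of the coefficients sum to $2^R$, which gives the running time. □

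For $k=1$, the theorem covers terms of any length, and in particular individual strings.

### 4.3. Learnability of decision lists

Paying an additive $2^{-R}$ for each rule of a list would give an error that grows with $n$. Part (i) of Lemma 4.1 avoids this. It bounds the bias for each rule by a probability that the learner can essentially measure, and these probabilities sum to at most one.

**Theorem 4.4** *(Proper learning at a bounded rate).* *Let $k\ge1$ and $R\ge2$ be integers. There is an algorithm that, for every target $k$-decision list, every $\mathcal D$, and every oblivious sensor of rate at most $1/(kR)$, returns with probability at least $1-\delta$ a $k$-decision list of error at most*
$$2eR\,2^{-R}+\varepsilon.$$
*It runs in time polynomial in $(2n)^k$, $2^R$, $1/\varepsilon$ and $\log(1/\delta)$.*

**Proof.** Define $\rho,\sigma\ge0$ by $e^{\rho/R}=2(1-1/R)$ and $e^{-\sigma/R}=2/R$. They satisfy the hypothesis of Lemma 4.1(i) with $b=1/R$, and $e^{(\rho+\sigma)/R}=R-1$. Put
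$$\gamma=(R-1)e^{-\rho}=R2^{-R}\Bigl(1+\frac1{R-1}\Bigr)^{R-1}\le eR2^{-R}.$$

A term *fires* on an observation if all its literals are visible and true. Fix a set $L$ of terms, and a candidate rule $\langle T,y\rangle$ with $T\notin L$. Let $a_j$ be the probability that, on a $j$-fold observation, no term of $L$ fires, $T$ fires, and $x_0\ne y$. Thus $a_0$ is the true error contributed by the rule, if it is placed after the terms of $L$. Let
$$Q(z)=e^{-z}\sum_{j\ge0}a_j\frac{z^j}{j!}.$$

Only examples $X$ on which $T$ is true and $x_0\ne y$ contribute to $Q$. For such an $X$, the hidden set must avoid $T$, and must meet every $T'\in L$ that is true on $X$. By Lemma 4.2, the contribution of $X$ is $e^{-zu}P_X(z)$. Here $u\le1/R$ is the weight of $F_T$, and $P_X$ is the covering function of the sets $F_{T'}\setminus F_T$ on the ground set $F\setminus F_T$. Lemma 4.1(i) gives
$$|Q(-\rho)|\le e^{(\rho+\sigma)u}Q(\sigma)\le(R-1)Q(\sigma).$$
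Multiplying by $e^{-\rho}$, we obtain
$$\Bigl|a_0+\sum_{j\ge1}a_j\frac{(-\rho)^j}{j!}\Bigr|\le\gamma\,Q(\sigma).\tag{2}$$

Define the *score* of the candidate as
$$\Phi=-\sum_{j\ge1}a_j\frac{(-\rho)^j}{j!}-\gamma e^{-\sigma}\sum_{j\ge1}a_j\frac{\sigma^j}{j!}.$$
The score does not involve $a_0$, so it can be estimated. The second term, without its sign, lies between $0$ and $\gamma Q(\sigma)$, and equals $\gamma Q(\sigma)$ when $a_0=0$. Hence (2) implies
$$a_0=0\ \Rightarrow\ \Phi\le0,\qquad\text{and}\qquad a_0\le\Phi+2\gamma Q(\sigma).\tag{3}$$

Let $N\le(2n+1)^k$ be the number of terms, and let $\tau=\varepsilon/(2N)$. The algorithm is Rivest's greedy procedure [20], with a new test.

> Start with the empty list. In each round, let $L$ be the set of terms in the list. Using fresh observations, estimate to within $\tau$ the score of every rule $\langle T,y\rangle$ with $T\notin L$. Append any rule whose estimate is at most $\tau$. Stop once a rule with term $\top$ has been appended.

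There are at most $N$ rounds and $2N^2$ estimates. We have $\gamma<2$ and $\rho,\sigma=O(R\log R)$, and the coefficients of $\Phi$ have absolute sum at most $2^R+2$. So all the estimates are correct with probability at least $1-\delta$, within the stated time. Assume that they are.

The algorithm is never stuck. Consider the first rule of the target list whose term is not in $L$. It exists because $\top\notin L$. If no term of $L$ is true on an example, then all earlier terms of the target are false. This rule therefore has $a_0=0$, and by (3) it passes the test.

Every appended rule has $\Phi\le2\tau$. The error of the returned list is the sum of the values $a_0$ of its rules. By (3), it is at most $2N\tau+2\gamma\sum Q(\sigma)$. For each rule, $Q(\sigma)$ is the probability that it is the first to fire, and is wrong, under a Poisson number of masks with mean $\sigma$. These events are disjoint. Thus the error is at most $\varepsilon+2\gamma$. □

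### 4.4. From joint visibility to a bounded rate

A sensor in $\mathcal S_v$ may have a high rate. The learner can lower it by studying the masks and discarding some observations.

**Lemma 4.5** *(Filtering).* *Let $r\ge4$ be an integer, and let $0<\eta\le\eta_v(r)$. Given $r$, $\eta$, and observations from a sensor in $\mathcal S_v$, one can find a set $B\ni x_0$ such that, with probability at least $1-\delta$:*

(i) *$B$ is visible with probability at least $\eta$;*

(ii) *the sensor conditioned on $B$ being visible has rate at most $4/r$.*

*The time is polynomial in $n$, $r$, $1/\eta$ and $1/\delta$.*

**Proof.** Start with $B=\{x_0\}$. Estimate, to within $1/r$, the probability that each other attribute is hidden given that $B$ is visible. If some estimate exceeds $3/r$, add one such attribute to $B$ and repeat. Otherwise stop. If the estimates are correct, then (ii) holds at termination.

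Let $q(B)$ be the probability that $B$ is visible, and let $t$ be least with $v(t)>2^{-t/r}$. Each added attribute has conditional hiding probability above $2/r$, so $q(B)\le2^{-2(|B|-1)/r}$.

If $t\ge2$, then reaching $|B|=t$ would give $q(B)\le2^{-t/r}<v(t)$, which is impossible. If $t=1$, then each conditional hiding probability at the start is at most $(1-v(1))/v(1)<2^{1/r}-1\le1/r$, and nothing is added.

In both cases $|B|\le t$ throughout, so $q(B)\ge v(t)\ge\eta$. This proves (i). It also shows that each conditional sample takes at most $1/\eta$ draws in expectation. A cutoff given by Markov's inequality yields the time bound. □

**Theorem 4.6** *(Proper learning from joint visibility).* *Let $R=O(\log(2/\varepsilon))$ be the least integer $R\ge2$ with $2eR2^{-R}\le\varepsilon/2$. If $\eta_v(4kR)>0$, then $k$-decision lists can be properly learned to error $\varepsilon$ through $\mathcal S_v$, in time polynomial in $(2n)^k$, $1/\varepsilon$, $1/\delta$ and $1/\eta_v(4kR)$. If $v$ is adequate, this time is polynomial in $(2n/\varepsilon)^k$ and $1/\delta$.*

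**Proof.** Apply Lemma 4.5 with $r=4kR$, and keep only the observations in which $B$ is visible. Since the sensor is oblivious, the underlying examples still have distribution $\mathcal D$. Apply Theorem 4.4 to these observations, with $\varepsilon/2$ in place of $\varepsilon$. If $v$ is adequate, then $1/\eta_v(4kR)\le2^{4CkR}=(2/\varepsilon)^{O(k)}$. □

**Corollary 4.7** *(Decision trees).* *Let $v$ be adequate. Decision trees with $s\ge2$ leaves can be learned through $\mathcal S_v$ in time $(2n/\varepsilon)^{O(\log s)}\,\mathrm{poly}(1/\delta)$. With unbounded time, $\mathrm{poly}(n,s,1/\varepsilon,1/\delta)$ observations suffice.*

**Proof.** Such a tree is a $\lfloor\log_2s\rfloor$-decision list [3,9], which gives the first claim.

For the second, take $R=\lceil\log_2(8s/\varepsilon)\rceil$, and filter with $r=4R$. By Theorem 4.3 with $k=1$ and a union bound, one sample of polynomial size estimates the probabilities of all $3^{n+1}$ terms over $\mathcal A$ to within $\varepsilon/(4s)$. The error of a tree is a sum of at most $s$ such probabilities. Return the tree with at most $s$ leaves and the least estimated error. □

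## 5. Negative learnability results

Our lower bounds allow any hypothesis and unbounded computation. They all use the following standard fact. Suppose that two learning problems have observation distributions within total variation $\zeta$, and that no hypothesis has error at most $\varepsilon$ in both. With $m$ observations, the two success probabilities sum to at most $1+m\zeta$. Confidence $2/3$ therefore requires $m\ge1/(3\zeta)$, and is unattainable if $\zeta=0$.

**Lemma 5.1** *(Sufficient condition for hard sensors).* *Let $\Lambda_0,\Lambda_1$ be distributions on $\{0,1\}^p$, and let $\psi$ be a $k$-DNF formula with $\Lambda_1(\psi)=1$ and $\Lambda_0(\neg\psi)\ge\lambda>0$. Let $E$ be a random set of positions such that, with probability at least $1-\zeta$, the marginals of $\Lambda_0$ and $\Lambda_1$ outside $E$ coincide.*

*Take two copies of the positions as non-target attributes, and let the sensor hide $E$ in both. Then learning $k$-decision lists to error below $\lambda/4$, with confidence $2/3$, requires at least $1/(3\zeta)$ observations. If $\psi$ has no negated literals, this holds for monotone-term lists.*

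**Proof.** Call the copies $u^0$ and $u^1$. For $\theta\in\{0,1\}$, let $c_\theta$ be the list
$$\text{if }\psi(u^1)\text{ then }1,\quad\text{else if }\psi(u^0)\text{ then }0,\quad\text{else }\theta.$$
Define $\mathcal D_\theta$ as follows. Draw a fair label $y$. Draw $u^y$ from $\Lambda_0$ if $y=\theta$, and from $\Lambda_1$ otherwise. Independently, draw $u^{1-y}$ from $\Lambda_0$ conditioned on $\neg\psi$.

The formula $\psi$ can fail on $u^y$ only if $y=\theta$, so $c_\theta$ always equals $y$. Given $y$, the two problems differ only in whether $u^y$ comes from $\Lambda_0$ or $\Lambda_1$. Their observation distributions are therefore within $\zeta$.

The region where both copies falsify $\psi$ has the same mass in the two problems, and this mass is at least $\lambda/2$. It also has the same conditional distribution, but opposite labels. So the two errors of any hypothesis sum to at least $\lambda/2$. □

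### 5.1. The exact price of correlation

**Theorem 5.2** *(Optimality at a bounded rate).* *For all integers $k,R\ge1$, there is an oblivious sensor of rate $1/(kR)$ for which no number of observations suffices, with confidence $2/3$, either*

(i) *to estimate the probability of a certain $k$-CNF formula with error below $2^{-R}$; or*

(ii) *to learn $k$-decision lists with error below $2^{-R-1}$.*

**Proof.** Split $kR$ positions into $R$ groups of size $k$. Let $\Lambda_\theta$ be uniform on the strings of parity $\theta$, and hide one uniformly random position. The visible parts of $\Lambda_0$ and $\Lambda_1$ are identically distributed.

Let $\psi$ say that some group has odd parity. It is a $k$-DNF formula, and $\neg\psi$ is a $k$-CNF formula. The probability of $\neg\psi$ is $2^{1-R}$ under $\Lambda_0$, and $0$ under $\Lambda_1$. This proves (i), already on one copy of the positions. Lemma 5.1 with $\zeta=0$ proves (ii). □

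Thus the constant in Theorem 4.3 is exact. Together with Theorem 4.4, the result shows that the largest rate at which $k$-decision lists can always be learned to error $\varepsilon$ is
$$\frac{1+o(1)}{k\log_2(1/\varepsilon)}\qquad(\varepsilon\to0).$$

### 5.2. Non-learnability despite joint visibility

The sensor above never shows all its $kR$ positions together. To match Theorem 4.6, we need a sensor that shows every set reasonably often and is still uninformative. We replace each bit of the parity construction by a subspace. The weights below come from the Möbius function of the subspace lattice, and their cancellation is a case of Weisner's theorem [21]. We prove it directly.

**Lemma 5.3** *(Hiding the parity of a dimension).* *For every $d\ge1$, there are distributions $\nu_0$ and $\nu_1$ on the even-dimensional and odd-dimensional subspaces $U$ of $\mathbb F_2^d$, respectively, such that:*

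(i) *for every linear hyperplane $H$, the subspace $U\cap H$ has the same distribution under both;*

(ii) *$\nu_0(\{0\})\ge1/4$.*

**Proof.** Give each subspace of dimension $i$ the weight $m_i$, where $m_0=1$ and $m_{i+1}=m_i/2^{d-1-i}$. Fix $H$, and a subspace $W\subseteq H$ of dimension $i$. The subspaces $U$ with $U\cap H=W$ are $W$ itself and the $2^{d-1-i}$ subspaces $W+\langle u\rangle$ with $u\notin H$. The latter have total weight $m_i$, as does $W$.

Summing over $W$ shows that the even and the odd subspaces have equal total weight. Normalizing gives $\nu_0$ and $\nu_1$, and proves (i).

Let $M_i$ be the total weight in dimension $i$. The number of subspaces of dimension $i+1$ is $(2^{d-i}-1)/(2^{i+1}-1)$ times the number of dimension $i$. So
$$\frac{M_{i+1}}{M_i}\le\frac2{2^{i+1}-1}.$$
This bound is $2$ for $i=0$, and at most $2/3$ afterwards. Hence $\sum_iM_i\le7$, and $\nu_0(\{0\})\ge2/7$. □

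**Theorem 5.4** *(Lower bound from joint visibility).* *For every profile $v$ and all integers $R,L,d\ge1$, there is a sensor in $\mathcal S_v$, with $n=2RL(2^d-1)$, for which learning monotone-term 1-decision lists to error $2^{-3RL-2}$ with confidence $2/3$ requires at least*
$$\frac1{3\,(\eta_v(R)+2^{-dL})}$$
*observations.*

**Proof.** Take $K=RL$ blocks of positions, arranged in $R$ groups of $L$ blocks. The positions of each block are the non-zero vectors of $\mathbb F_2^d$.

To sample $\Lambda_\theta$, draw bits $\theta_1,\dots,\theta_K$ uniformly subject to having parity $\theta$. Independently for each block $i$, draw $U_i$ from $\nu_{\theta_i}$, and set to 1 exactly the positions that lie in $U_i$. Let $\psi$ be the disjunction of all positions. Under $\Lambda_1$ some $U_i$ has odd dimension, so $\Lambda_1(\psi)=1$. Also,
$$\Lambda_0(\neg\psi)\ge2^{1-K}4^{-K}=2^{1-3K}.$$

Write $\eta=\eta_v(R)$. With probability $\eta$, hide nothing. Otherwise, choose one group uniformly. For each of its blocks, draw an independent uniform $\omega\in\mathbb F_2^d$, and hide the positions $u$ with $\langle\omega,u\rangle=1$.

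Suppose that some block $i$ receives a non-zero $\omega$. Its visible part describes $U_i\cap\omega^\perp$, whose distribution does not depend on $\theta_i$. Flipping $\theta_i$ turns $\Lambda_0$ into $\Lambda_1$, so their visible marginals coincide. We may therefore take $\zeta=\eta+2^{-dL}$ in Lemma 5.1.

It remains to check that the sensor of that lemma respects $v$. Let a set of $t$ attributes occupy $t_g$ distinct positions in group $g$, so that $\sum_gt_g\le t$. A uniform $\omega$ is orthogonal to any $j$ given vectors with probability at least $2^{-j}$. By convexity, the set is visible with probability at least
$$\eta+(1-\eta)\frac1R\sum_g2^{-t_g}\ \ge\ \eta+(1-\eta)2^{-t/R}\ \ge\ \max\{\eta,2^{-t/R}\}.$$
By (1), this is at least $v(t)$. □

Take $L=1$ and $d$ large. The resulting lower bound is governed by $1/\eta_v(R)$ with $R=\Theta(\log(1/\varepsilon))$, as is the upper bound of Theorem 4.6.

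### 5.3. The square-root law

**Theorem 5.5** *(Characterization of learnability).* *For every profile $v$ and every constant $k\ge1$, the following are equivalent:*

(i) *$k$-decision lists are properly learnable through $\mathcal S_v$ in polynomial time;*

(ii) *monotone-term 1-decision lists can be learned through $\mathcal S_v$ from polynomially many observations, with arbitrary hypotheses and unbounded time;*

(iii) *$v$ is adequate.*

**Proof.** Theorem 4.6 shows that (iii) implies (i), and (i) clearly implies (ii).

Assume (ii). For $\delta=1/3$ and $\varepsilon\le1/2$, the learner uses at most $(n/\varepsilon)^a$ observations, for some integer $a\ge1$. Fix $R$, and apply Theorem 5.4 with $L=2a$ and $d=16aR$. Then
$$n/\varepsilon\le8RL\cdot2^{d+3RL}\le2^{d+7RL}=2^{30aR}.$$
The learner thus uses at most $2^{30a^2R}$ observations, while $dL=32a^2R$. It follows that
$$\eta_v(R)\ge\tfrac13\,2^{-30a^2R}-2^{-32a^2R}\ge2^{-34a^2R}.$$
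This holds for every $R$, so $v$ is adequate. □

**Corollary 5.6** *(Square-root law).* *Let $v(1)<1$. The conditions of Theorem 5.5 hold if $v(t)\ge2^{-O(\sqrt t)}$, and fail if $v(t)=2^{-\omega(\sqrt t)}$. In particular, for $v(t)=2^{-ct^\alpha}$ with $c,\alpha>0$, they hold if and only if $\alpha\le1/2$.*

**Proof.** Let $\phi(t)=\log_2(1/v(t))$. Suppose that $\phi(t)\le C\sqrt t$ for all $t$. Then $t=\lfloor C^2R^2\rfloor+1$ satisfies $\phi(t)<t/R$ and $\phi(t)\le C(CR+1)$. So $v$ is adequate.

Conversely, let $v$ be adequate. For each $R$ there is a $t_R$ with $\phi(t_R)<t_R/R$ and $\phi(t_R)\le CR$. Multiplying gives $\phi(t_R)^2\le Ct_R$. Also $t_R>R\,\phi(1)$, which tends to infinity. Hence $\phi(t)$ is not $\omega(\sqrt t)$. □

Adequacy also characterizes when the probability of a given string can be estimated in polynomial time through $\mathcal S_v$. Sufficiency follows from Lemma 4.5 and Theorem 4.3. For necessity, apply the calculation in Theorem 5.5 to the all-zero string, under the distributions $\Lambda_0$ and $\Lambda_1$ of Theorem 5.4.

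## 6. Other sensors and other concept classes

Some classes need much less visibility. Valiant's elimination algorithm [22] learns $k$-CNF formulas whenever $v(k+1)>0$, because a clause that is false on a positive example is seen to be so with probability at least $v(k+1)$. We now show that other classes need much more, and that obliviousness is essential for decision lists.

**Theorem 6.1** *(When complete observations are needed).* *Let $v(1)<1$. Each of the following holds if and only if $v(t)\ge1/\mathrm{poly}(t)$:*

(i) *parities are learnable through $\mathcal S_v$;*

(ii) *linear thresholds are learnable through $\mathcal S_v$;*

(iii) *for a given constant $k\ge1$, $k$-decision lists are learnable through the class of all sensors that respect $v$, oblivious or not.*

**Proof.** For sufficiency, keep only the complete observations. They occur with probability at least $v(n+1)$, and their distribution is pointwise at least $v(n+1)\mathcal D$. Run a polynomial-time PAC learner for the class [4,13,20] with error parameter $\varepsilon v(n+1)$.

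For necessity, fix $t$, and put $q=1-v(1)$ and $R=\max\{2,\lceil t/q\rceil\}$. Given $R$ disjoint groups of attributes, the *group sensor* hides nothing with probability $v(t)$, and otherwise hides one uniformly random group. A set of at most $t$ attributes is visible with probability at least $1-t/R\ge v(1)$. Any larger set is visible with probability at least $v(t)$. So this sensor respects $v$.

In each case below, we construct two problems with $n$ and concept size polynomial in $t$. The two errors of any hypothesis sum to at least a positive constant, and the observation distributions are within $v(t)+2^{-t}$. A polynomial learner then forces $v(t)\ge1/\mathrm{poly}(t)$.

*Parities.* Take $R$ uniform bits, each forming a group, and one further attribute that is always 1. The two targets are the parity of the $R$ bits with and without the further attribute. They always disagree, and hiding any group makes the observations identically distributed.

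*Linear thresholds.* We use a discrete form of [14, Remark 5.2]. The groups encode integers $Y_1,\dots,Y_R$ in binary. Draw $Y_1,\dots,Y_{R-1}$ uniformly from $\{0,\dots,2^t-1\}$, draw a fair bit $b$, and set
$$Y_R=R2^t+b-\sum_{i<R}Y_i.$$
Both $b$ and $1-b$ are threshold functions of $\sum_iY_i$, and we take them as the two targets. Hiding $Y_R$ removes all information about $b$ from the non-target attributes. If another $Y_i$ is hidden, flipping $b$ amounts to shifting $Y_i$ by one, which changes the distribution by $2^{-t}$.

*Decision lists.* The groups are pairs $\{a_i,b_i\}$. The target $c_\theta$ is 1 if some $a_i=1$, is otherwise 0 if some $b_i=1$, and is otherwise $\theta$. Call a point with a single non-target attribute equal to 1 a *unit point*. In problem $\theta$:

- The all-zero point has mass $q/2$, and is masked by the group sensor.
- The unit points with label $\theta$ share mass $(1-q)/2$ equally, and are never masked.
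- The unit points with label $1-\theta$ share mass $1/2$ equally. On each of them, the group containing its 1 is hidden with probability $q(1-v(t))$, and otherwise nothing is hidden.

On a unit point, nothing is hidden with probability at least $1-q=v(1)$. So both sensors respect $v$.

In either problem and for either label, the observation with group $i$ hidden and zeros elsewhere has mass $q(1-v(t))/(2R)$. Apart from a total mass $qv(t)$, the complete observations also match. The two errors of any hypothesis sum to at least $q/2$, because of the all-zero point. □

In the last construction, replace $v(t)$ by $0$ and $q$ by $1/R$. Every attribute is then hidden with probability at most $1/R$ on every example, yet error below $1/(4R)$ is unattainable. Theorem 4.4 shows that obliviousness alone reduces this to $O(R2^{-R})$.

## 7. Outlook and future directions

For decision lists, we have answered Michael's question for every class of sensors defined by joint visibility. His question about the masking process also has a positive answer here. The learner uses the observed masks twice: once to select observations, and once to extrapolate.

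Several questions remain. Theorems 4.4 and 5.2 differ by a factor of order $R$, and we do not know whether it can be removed. Our characterization concerns the worst sensor with a given profile. An individual sensor may be much better, as population recovery under independent erasures shows [17], and it would be valuable to have one efficient algorithm that is optimal for each sensor. It would also be interesting to find natural concept classes whose critical profile is $2^{-\Theta(t^\alpha)}$ for some $0<\alpha<1/2$. Finally, an accurate list may still be undetermined on a given observation. We have recovered the rule behind the appearances, but have not bounded how often an appearance suffices to apply it.
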